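# POLYTOPIC APPROXIMATION OF WEAK STRICTLY POSITIVE REAL REGIONS AND ITS APPLICATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider finitely many monic Hurwitz polynomials of order $n\ge3$ whose weak strictly positive real regions have a common point. The intersection of these regions is defined by infinitely many linear tests, one for each polynomial and each frequency. We ask how many tests are needed to describe it to a given precision. For $0<\varepsilon\le1$, we prove that $O(n^{3/2}\varepsilon^{-1/2}\ln(n/\varepsilon))$ tests determine the intersection up to a dilation by $1+\varepsilon$ about its centroid. The bound is independent of the number of polynomials and of their stability margins. Both exponents are optimal: for $\varepsilon$ below an absolute constant, every such polytopic approximation of the region of $(s+1)^n$ has at least a constant times $n^{3/2}\varepsilon^{-1/2}$ facets. For a bounded number of polynomials we remove the logarithm. We also show that $2n-2$ tests capture the volume of the intersection within a factor $C^n$.

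## 1 Introduction

Robust strictly positive real (SPR) design seeks one numerator $b(s)$ that makes $b/a$ SPR for every denominator $a$ in a given family. The problem comes from adaptive control and identification [2,3]. Wang and Yu [1] introduced the weak SPR (WSPR) region of a Hurwitz polynomial and proved that it is bounded. They enclosed the intersection of such regions in a box, and proposed gridding the box to obtain all solutions to a given precision. Henrion [4] formulated SPR design through linear matrix inequalities, whose number grows with the family. Much later work concerns existence. Stable segments always have a common numerator [5,6], whereas stable interval families of order $n\ge10$ need not have one [7].

We study the complexity of the solution set when it is not empty. *How many single-frequency inequalities are needed to describe an intersection of WSPR regions to a given precision?*

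General approximation theorems for convex bodies, due to Dudley [8], Bronshtein and Ivanov [9] and Barvinok [10], give bounds exponential in $n$, with a power of $1/\varepsilon$ close to $n/2$. Ergür [11] studied polyhedral approximation of nonnegative forms in many variables. The theory of polynomial meshes [12,13] discretizes the uniform norm on a fixed domain. Here the constraints are one-sided, and the active denominator may change arbitrarily often with the frequency. We know of no earlier bound polynomial in $n$ and uniform over all families.

For $m$ monic Hurwitz polynomials of order $n\ge3$ with intersecting WSPR regions, we show that
$$C\,n^{3/2}\varepsilon^{-1/2}\min\{m,\ \ln(n/\varepsilon)\}$$
tests give relative precision $\varepsilon\in(0,1]$ (Theorems 1 and 4). For small $\varepsilon$, the factor $n^{3/2}\varepsilon^{-1/2}$ is necessary in the worst case, even when arbitrary linear inequalities are allowed (Theorem 2). Whether some logarithmic factor is needed for large $m$ remains open. Section 4 gives a selection procedure and compares the resulting enclosures with the box of [1].

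## 2 Preliminaries

Throughout, $n\ge3$, $d=n-1$, and $V$ is the space of real polynomials of degree at most $d$. The letters $C$ and $\gamma$ denote positive absolute constants, which may change from line to line. A *monic* element of $V$ means $b=s^d+x_1s^{d-1}+\dots+x_d$, and is identified with $(x_1,\dots,x_d)\in\mathbb R^d$. Fix a family of Hurwitz polynomials
$$F=\Big\{a_i(s)=s^n+\sum_{l=1}^n a^{(i)}_l s^{n-l},\ \ i=1,\dots,m\Big\}.$$
For $b\in V$ put
$$R_{i,b}(\omega)=\mathrm{Re}\,[b(j\omega)a_i(-j\omega)].$$
This is an even polynomial of degree at most $2d$. For monic $b$, its coefficient of $\omega^{2d}$ is $a_1^{(i)}-x_1$.

**Definition 1** [1] The WSPR region $\Omega^W_{1a_i}$ consists of the monic $b\in V$ with $R_{i,b}>0$ on $\mathbb R$.

We assume that $\Omega_F=\bigcap_i\Omega^W_{1a_i}$ is not empty, and write $K$ for its closure.

**Property 1** [1, Theorems 2 and 4] The set $\Omega_F$ is bounded and convex. If $b\in\Omega_F$, then every $(\eta s^n+b)/a_i$ is SPR for all small $\eta>0$.

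**Property 2** The set $K$ has interior points, and consists of the monic $b$ with all $R_{i,b}\ge0$. For an interior point $c$, each $R_{i,c}$ is positive on $\mathbb R$ and has degree $2d$.

Indeed, subtracting $\eta s^{d-1}$ from $b\in\Omega_F$ adds $\eta(\omega^{2d}+\cdots)$ to each $R_{i,b}$. For small $\eta>0$ the results are positive and of full degree, which is an open condition. The other assertions follow by convexity.

**Definition 2** Fix an interior point $c$ of $K$. A *test* is one of the linear functionals
$$\ell_{i,\omega}(b)=R_{i,b}(\omega)/R_{i,c}(\omega),\qquad 1\le i\le m,\quad 0\le\omega\le\infty,$$
with the limit taken at $\omega=\infty$. The tests form a compact set $\mathcal T$, and all satisfy $\ell(c)=1$. For $\mathcal S\subset\mathcal T$ put
$$P(\mathcal S)=\{b\text{ monic}:\ \ell(b)\ge0\ \text{ for all }\ell\in\mathcal S\}\supset K .$$

The inequality $\ell_{i,\omega}(b)\ge0$ does not depend on $c$. It says that $\mathrm{Re}[b(j\omega)/a_i(j\omega)]\ge0$ or, at infinity, that $x_1\le a_1^{(i)}$. We also write
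$$K_\varepsilon=c+(1+\varepsilon)(K-c)=\{b\text{ monic}:\ \ell(b)\ge-\varepsilon\ \text{ for all }\ell\in\mathcal T\},$$
$$\mathcal B=\{b\in V:\ 0\le\ell(b)\le1\ \text{ for all }\ell\in\mathcal T\}.$$

**Definition 3** An interior point $c$ is *central* if $-(K-c)\subset d(K-c)$. Equivalently, $\ell\le n$ on $K$ for every test $\ell$.

By the classical Minkowski–Radon theorem, the centroid of $K$ is central.

**Property 3** Let $c$ be central, $0<\varepsilon\le1$ and $\delta=\varepsilon/(2n)$. Suppose that $b\in P(\mathcal S)\setminus K_\varepsilon$ and that $\ell_*$ minimizes $\ell(b)$ over $\mathcal T$. Then some $\tilde b\in\mathcal B$ satisfies $\ell_*(\tilde b)=0$ and $\ell(\tilde b)>\delta$ for all $\ell\in\mathcal S$.

To see this, put $\eta=-\ell_*(b)>\varepsilon$. Then $(b+\eta c)/(1+\eta)\in K$, and we take $\tilde b=(b+\eta c)/(n(1+\eta))$.

For a real polynomial $D$ that is positive on $\mathbb R$, define
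$$\beta_D(\omega)=\sum_{D(z)=0}\frac{|\mathrm{Im}\,z|}{|\omega-z|^2},\qquad\text{so that}\qquad\int_{\mathbb R}\beta_D=\pi\deg D .$$
Zeros are counted with multiplicity. Write $D=|Q|^2$ on $\mathbb R$, with all zeros of $Q$ in the upper half-plane. We use the Bernstein inequality for rational functions.

**Property 4** [14] If $p$ is a complex polynomial with $|p|^2\le D$ on $\mathbb R$, then $|(p/Q)'|\le\beta_D$ on $\mathbb R$.

Thus $|p|/\sqrt D$ varies on an interval by at most the integral of $\beta_D$ over it. For real $p$ we also get $|(p/\sqrt D)'|\le\beta_D$.

## 3 Polytopic Characterization of WSPR Regions

We begin with an explicit frequency grid for each member of $F$. Given $\delta>0$, let $k=\lceil\pi d/(2\sqrt\delta)\rceil$ and define $\omega_1,\dots,\omega_k$ by
$$\int_0^{\omega_\nu}\beta_{R_{i,c}}=\Big(\nu-\frac12\Big)\frac{\pi d}{k}.\tag{1}$$
Let $\Gamma_i(\delta)$ be the set of the tests $\ell_{i,\omega_\nu}$.

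For $b\in\mathcal B$ we have $0\le R_{i,b}\le R_{i,c}$, so $R_{i,b}=|p|^2$ for a complex polynomial $p$. Since $\int_0^\infty\beta_{R_{i,c}}=\pi d$, Property 4 gives
$$\min_{\ell\in\Gamma_i(\delta)}\sqrt{\ell(b)}\le\sqrt{\ell_{i,\omega}(b)}+\sqrt\delta\qquad(b\in\mathcal B,\ 0\le\omega\le\infty).\tag{2}$$

**Theorem 1** Let $c$ be central and $0<\varepsilon\le1$. The set $\mathcal S=\bigcup_i\Gamma_i(\varepsilon/(2n))$ has at most $3m\,n^{3/2}\varepsilon^{-1/2}$ elements, and $K\subset P(\mathcal S)\subset K_\varepsilon$.

**Proof** The count follows from the value of $k$. A point of $P(\mathcal S)\setminus K_\varepsilon$ would give $\tilde b$ and $\ell_*=\ell_{i,\omega}$ as in Property 3. These contradict (2). ∎

The power $n^{3/2}$ cannot be improved by using other inequalities or another centre.

**Theorem 2** There are absolute constants $\gamma,\varepsilon_0>0$ with the following property. Let $F=\{(s+1)^n\}$, let $c$ be any point of $K$, and let $0<\varepsilon\le\varepsilon_0$. Every polytope $P$ with $K\subset P\subset c+(1+\varepsilon)(K-c)$ has at least $\gamma n^{3/2}\varepsilon^{-1/2}$ facets.

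**Proof** Put $a=(s+1)^n$ and $\omega=\tan(\theta/2)$, $0\le\theta\le\pi$. Then
$$T_b(\theta)=R_{1,b}(\omega)/(1+\omega^2)^d$$
is a cosine polynomial of degree at most $d$. If $T_b=0$, then $b(s)a(-s)=-b(-s)a(s)$, so $a$ divides $b$ and $b=0$. Hence $b\mapsto T_b$ is a linear bijection from $V$ onto these cosine polynomials.

The mean of $T_b$ equals $\pi^{-1}\int_{\mathbb R}\mathrm{Re}[b(j\omega)/a(j\omega)]\,d\omega$. By contour integration, this is the coefficient of $s^d$ in $b$. We may therefore identify $K$ with the nonnegative cosine polynomials of degree at most $d$ and mean one.

The set $J=\{\alpha\in[\pi/4,3\pi/4]:0<T_c(\alpha)\le4\}$ has measure at least $\pi/4$. For each $\alpha\in J$ we construct $W_\alpha\in K$ with
$$W_\alpha(\alpha)=0,\qquad W_\alpha(\theta)\ge\gamma_1\min\{1,n^3(\theta-\alpha)^2\}\,T_c(\theta)\quad(0\le\theta\le\pi),\tag{3}$$
where $\gamma_1>0$ is absolute.

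First we find a cosine polynomial $\psi$ of degree at most $d$ and mean at most $C$ such that
$$\psi(\alpha)=0,\qquad\psi(\theta)\ge\gamma\min\{1,n^3(\theta-\alpha)^2\}.$$
Put $y=(\cos\theta-\cos\alpha)/2$, so that $|\theta-\alpha|/9\le|y|\le1$. For $d<10$ take $\psi=y^2$. Otherwise let $k$ be the largest odd integer with $4k-2\le d$, and take
$$\psi=1-Q(y)+k^3y^2Q(y)^4,\qquad Q(y)=\frac{\sin(k\arcsin y)}{ky}.$$
Here $Q$ is a polynomial of degree $k-1$, with $Q(0)=1$ and $|Q|\le\min\{1,1/(k|y|)\}$. Moreover, $Q\ge1/4$ when $k|y|\le3/2$. Hence
$$\min\{1/3,\ k^3y^2/256\}\le\psi\le2+k\min\{1,(ky)^{-2}\},$$
which gives both required bounds.

By the Fejér–Riesz theorem, $T_c=|q(e^{j\theta})|^2$ for a real polynomial $q$ of degree at most $d$. Let $r$ be the real polynomial of degree at most one with $r(e^{j\alpha})=q(e^{j\alpha})$. Since $\alpha\in J$, we have $|r|\le7$ on the unit circle. Thus $T_c\le2|q-r|^2+98$, and $|q-r|^2+\psi$ has mean at most $C$. Dividing $|q-r|^2+\psi$ by its mean gives (3).

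Write the facet inequalities of $P$ as $\Lambda\ge0$ with $\Lambda$ linear. Each $\Lambda$ is nonnegative on nonnegative cosine polynomials. Every element of $P$ is pointwise at least $-\varepsilon T_c$. Evaluation at $\alpha$ therefore shows that $W_\alpha+2\varepsilon(W_\alpha-T_c)\notin P$. So some facet satisfies
$$0\le\Lambda(W_\alpha)<2\varepsilon\Lambda(T_c).$$
If the same facet does so for $\alpha$ and $\alpha'$, then (3) yields
$$\gamma_1\min\{1,n^3(\alpha-\alpha')^2/4\}<4\varepsilon .$$
For $\varepsilon\le\varepsilon_0:=\gamma_1/4$ this forces $|\alpha-\alpha'|\le C\sqrt\varepsilon\,n^{-3/2}$. Each facet thus accounts for a subset of $J$ of at most this diameter, and the result follows. ∎

To remove the dependence on $m$, we need three lemmas. The first replaces an arbitrary frequency weight by one whose square is rational of low degree. Its proof adapts the determinant maximization of Kiefer and Wolfowitz [15]. The link between Christoffel functions and norming sets goes back to Bos and Vianello [12].

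**Lemma 1** Let $r\ge1$, let $E\subset\mathbb R$ be a finite set of at least $2r+1$ points, and let $w:E\to(0,\infty)$. There are polynomials $A,B$, positive on $\mathbb R$ and of degrees $4r$ and $2r$, such that:

1. $w^2A\le2B$ on $E$;
2. if $p$ is real, $\deg p\le r$ and $w|p|\le1$ on $E$, then $p^2B\le A$ on $\mathbb R$.

**Proof** Put $e_k(x)=(1,x,\dots,x^k)^T$. For weights $\mu\ge0$ on $E$ with at least $2r+1$ positive entries, define
$$G_1=\sum_{x\in E}\mu_xw(x)^2e_{2r}(x)e_{2r}(x)^T,\qquad G_2=\sum_{x\in E}\mu_xe_r(x)e_r(x)^T,$$
$$\Phi(\mu)=(\det G_1)^{r+1}/(\det G_2)^{2r+1}.$$
The function $\Phi$ is positive, continuous and invariant under scaling of $\mu$. Order the weights as $\mu_{(1)}\ge\mu_{(2)}\ge\cdots$. By the Cauchy–Binet formula, $\det G_1$ is comparable to $\mu_{(1)}\cdots\mu_{(2r+1)}$ and $\det G_2$ to $\mu_{(1)}\cdots\mu_{(r+1)}$, with constants depending only on $E,w,r$. Hence, for such a constant $C_E$,
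$$\Phi(\mu)\le C_E\prod_{k=1}^{r+1}\prod_{l=r+2}^{2r+1}\frac{\mu_{(l)}}{\mu_{(k)}}\le C_E\frac{\mu_{(2r+1)}}{\mu_{(1)}}.$$
It follows that $\Phi$ attains its maximum. At a maximizer, put
$$A=e_{2r}^TG_1^{-1}e_{2r},\qquad B=e_r^TG_2^{-1}e_r .$$
The right derivative of $\ln\Phi$ with respect to $\mu_x$ is $(r+1)w(x)^2A(x)-(2r+1)B(x)$. It is nonpositive, which proves the first assertion.

Fix $t\in\mathbb R$. There is a polynomial $g$ of degree at most $r$ with $\sum\mu_xg(x)^2=1$ and $g(t)^2=B(t)$. The Cauchy–Schwarz inequality applied to $pg$ gives
$$p(t)^2B(t)\le A(t)\sum_{x\in E}\mu_xw(x)^2p(x)^2g(x)^2\le A(t).\qquad∎$$

The second lemma reparametrizes the frequency axis, using Yomdin's device of a substitution that is quadratic at the endpoints [16]. Write $\|f\|_{C^2}$ for the largest of the suprema of $|f|,|f'|,|f''|$ on $\mathbb R$.

**Lemma 2** Let $D_1,D_2$ be polynomials positive on $\mathbb R$, with $q=\deg(D_1D_2)>0$. There are at most $Cq$ maps $\chi:\mathbb R\to[-\infty,\infty]$ such that the sets $\chi([0,\pi])$ cover $\mathbb R$ and the following holds. If $f=p/\sqrt{D_i}$, where $p$ is a real polynomial, $i\in\{1,2\}$ and $|f|\le1$, then $\|f\circ\chi\|_{C^2}\le1$.

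**Proof** Put $D=D_1D_2$. Then $\beta_D=U/D$, where $U$ is a positive polynomial of degree $q-2$. Use the coordinate $\phi=\int_{-\infty}^\omega\beta_D\in[0,\pi q]$. Near either end, $f$ and $\phi$ are analytic in $1/\omega$, and $d\phi/d(1/\omega)\ne0$. So $f$ is smooth in $\phi$ on the closed interval.

Property 4 gives $|f_\phi|\le1$. Moreover,
$$f_\phi=\frac{(p'D_i-\tfrac12pD_i')\,D_{3-i}}{\sqrt{U^2D_i}}.$$
A second use of Property 4 gives
$$|f_{\phi\phi}|\le\kappa:=\beta_{U^2D}/\beta_D .$$
Here $\kappa\ge1$ and $\int\kappa\,d\phi\le3\pi q$. Also, $\kappa$ is a rational function of $\omega$ of degree at most $Cq$, and it does not depend on $f$. We can thus cut $[0,\pi q]$ into at most $Cq$ intervals, on each of which $\kappa$ is monotone and has integral at most $1/2$.

On such an interval write $\phi=\phi_0+y$, with $0\le y\le L\le1/2$. Monotonicity gives $\kappa\min\{y,L-y\}\le1/2$. Define $\chi(t)$ by $y=L(1-\cos t)/2$. Then $\dot y^2=y(L-y)$ and $|\dot y|,|\ddot y|\le L/2$. Consequently $|f_t|\le L/2$ and $|f_{tt}|\le\kappa\,y(L-y)+L/2\le L$. ∎

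The third lemma is the main counting argument. Its first part adapts Dudley's idea of recording a point together with its normal [8].

**Lemma 3** Let $0<\delta\le1/4$. For $k=1,\dots,N$, let $p_k=(t_k,\tau_k)\in[0,\pi]\times(0,2]$ and
$$f_k(t,\tau)=u_k(t)-\tau v_k(t),\qquad\|u_k\|_{C^2},\|v_k\|_{C^2}\le1,\qquad u_k\ge\delta/4\ \text{ on }\mathbb R .$$
Suppose that
$$f_k(p_k)=0,\qquad f_k(p_l)\ge0,\qquad f_k(p_l)+f_l(p_k)>\delta\quad(k\ne l).$$
Then $N\le C\delta^{-1/2}\ln(1/\delta)$.

**Proof** After discarding at most half of the points, and reflecting $t\mapsto\pi-t$ if necessary, we may assume that $v_k'(t_k)\ge0$ for all $k$. Define $h_k>0$ by
$$h_k^2=u_k(t_k)+\tau_k^2v_k'(t_k)^2 .$$
Then $\delta/4\le h_k^2\le5$. Since $u_k(t_k)=\tau_kv_k(t_k)\le\tau_k$, we also have $h_k^2\le3\tau_k$.

Sort the indices into classes $h/2<h_k\le h$, where $h$ is an integer power of two in $[\sqrt\delta/2,4]$. There are at most $C\ln(1/\delta)$ classes, so it suffices to bound each by $C/\sqrt\delta$. Fix a class and use the coordinates
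$$X=t/h,\qquad Z=\ln\tau .$$
From $u_k\ge0$ and $|u_k''|\le1$ we get $(u_k')^2\le2u_k$. Therefore
$$u_k(t_k+r)\le(h+|r|)^2\qquad(r\in\mathbb R).\tag{4}$$

*(a) An axis-parallel unit square in the $(X,Z)$ plane contains at most $Ch/\sqrt\delta$ points of the class.*

Put $\tilde f_k=f_k/h^2$. For $|t-t_k|\le h$, Taylor's formula gives $\tau_k|v_k'|\le3h$ and $\tau_k|v_k|\le3h^2$. The second derivatives of $\tilde f_k$ in $(X,Z)$ are
$$u_k''-\tau v_k'',\qquad-\tau v_k'/h,\qquad-\tau v_k/h^2 .$$
They are bounded by $9$ on any such square containing $p_k$.

The gradient of $\tilde f_k$ at $p_k$ is $\big((u_k'-\tau_kv_k')/h,\ -u_k/h^2\big)$. Let $g_k$ be the larger modulus of its two components. Then $1/100\le g_k\le3$. For the lower bound, note that $u_k(t_k)<h^2/100$ implies $\tau_kv_k'(t_k)\ge0.48h$ and $|u_k'(t_k)|\le0.15h$.

Put $M=900$. Divide the unit square into squares of side $1/(3M)$. Sort the points of each small square into four groups, according to which gradient component is larger and to its sign. Within a group, permuting the coordinates and changing signs gives coordinates $(x,y)$ with
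$$\nabla\tilde f_k(p_k)=g_k(-\sigma_k,1),\qquad|\sigma_k|\le1 .$$
For two points of the group, write $\Delta x=x_l-x_k$ and $\Delta y=y_l-y_k$. Then
$$0\le\tilde f_k(p_l)/g_k\le\Delta y-\sigma_k\Delta x+M(\Delta x^2+\Delta y^2),$$
$$0\le\tilde f_l(p_k)/g_l\le-\Delta y+\sigma_l\Delta x+M(\Delta x^2+\Delta y^2).$$
These imply $|\Delta y|\le|\Delta x|+(|\Delta x|+|\Delta y|)/3$, that is, $|\Delta y|\le2|\Delta x|$. Adding them now gives
$$\frac{\delta}{3h^2}<\Delta x\,(\sigma_l-\sigma_k+10M\Delta x)\le\frac14\big(\sigma_l-\sigma_k+(10M+1)\Delta x\big)^2 .$$
So the numbers $\sigma_k+(10M+1)x_k$ are at least $\sqrt\delta/h$ apart. They lie in an interval of length $6$. Since $h\ge\sqrt\delta/2$, assertion (a) follows.

*(b) The class can be covered by $C/h$ such unit squares.*

We first show that
$$t_l=t_k+\lambda h,\quad\lambda\ge1\qquad\Longrightarrow\qquad\tau_l\le32\lambda^2\tau_k .\tag{5}$$
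If $\tau_k\lambda^2>1/4$, this follows from $\tau_l\le2$. Otherwise, since $0\le\tau_kv_k'(t_k)\le h$,
$$\tau_kv_k(t_l)\ge u_k(t_k)+\tau_kv_k'(t_k)h-\tfrac12\tau_k\lambda^2h^2\ge h_k^2-h^2/8\ge h^2/8 .$$
By (4), $u_k(t_l)\le4\lambda^2h^2$. Now $f_k(p_l)\ge0$ gives (5).

Consider the occupied columns $q\le X<q+1$ whose integer index $q$ has a fixed parity. List their indices as $q_1<\dots<q_r$. Let $Z_\nu^-$ and $Z_\nu^+$ be the least and greatest heights of the points in column $q_\nu$. By (5),
$$Z_{\nu+1}^+-Z_\nu^-\le\ln32+2\ln(q_{\nu+1}-q_\nu+1)\le4(q_{\nu+1}-q_\nu).$$
Since $h^2/12\le\tau_k\le2$, we obtain
$$\sum_{\nu=1}^r(Z_\nu^+-Z_\nu^-)=Z_1^+-Z_r^-+\sum_{\nu<r}(Z_{\nu+1}^+-Z_\nu^-)\le\ln\frac{24}{h^2}+\frac{4\pi}h\le\frac Ch .$$
Also $r\le1+\pi/h\le C/h$. Treating both parities proves (b).

Together, (a) and (b) bound the class by $C/\sqrt\delta$. ∎

We can now bound the length of any sequence of tests in which each one is far from redundant.

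**Theorem 3** Let $c$ be any interior point of $K$, and let $0<\delta\le1/4$. Suppose that $b_1,\dots,b_N\in\mathcal B$ and $\ell_1,\dots,\ell_N\in\mathcal T$ satisfy
$$\ell_k(b_k)=0,\qquad\ell(b_k)>\delta\quad\text{for all }\ell\in\Gamma_1(\delta/4)\cup\{\ell_1,\dots,\ell_{k-1}\}.\tag{6}$$
Then $N\le Cn\,\delta^{-1/2}\ln(1/\delta)$.

**Proof** The $\ell_k$ are distinct. The tests at infinity depend only on the two highest coefficients of $b$ and satisfy $\ell(c)=1$, so they lie on a line. If four of the $\ell_k$ lay on this line, consider the later of the two inner ones, say $\ell_k$. As $\ell_k(b_k)=0$ and all tests are nonnegative at $b_k$, the whole line would vanish at $b_k$, contrary to (6). After discarding at most three indices, we may therefore assume that each $\ell_k$ has a finite frequency $\omega_k$.

For $b\in V$ put
$$u_b=R_{1,b}/R_{1,c},\qquad S_b(\omega)=\mathrm{Im}\,[b(j\omega)c(-j\omega)].$$
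By (2) and (6), $\delta/4\le u_{b_k}\le1$ on $\mathbb R$. The difference $u_b(\omega_k)-\ell_k(b)$ is a real-linear function of the complex number $b(j\omega_k)$, and it vanishes at $c(j\omega_k)\ne0$. Hence there is a real number $w_k$ with
$$\ell_k(b)=u_b(\omega_k)-w_kS_b(\omega_k)\qquad(b\in V).\tag{7}$$
Taking $b=b_k$ shows that $w_k\ne0$. Also, $|w_kS_b(\omega_k)|\le1$ for $b\in\mathcal B$.

On $E=\{\omega_1,\dots,\omega_N\}$ define $w(\omega)=\max\{|w_k|:\omega_k=\omega\}$. If necessary, add points with small positive weights, so that $|E|\ge4d+1$ and $w|S_{b_k}|\le1$ on $E$ for every $k$. Apply Lemma 1 with $r=2d$, and put
$$v_b=S_bB/\sqrt{AB},\qquad\tau_k=w_k\sqrt{A(\omega_k)/B(\omega_k)} .$$
Then $|v_{b_k}|\le1$ on $\mathbb R$ and $0<|\tau_k|\le\sqrt2$. Equation (7) becomes
$$\ell_k(b)=u_b(\omega_k)-\tau_kv_b(\omega_k).$$

Lemma 2, with $D_1=R_{1,c}^2$ and $D_2=AB$, supplies at most $Cn$ maps $\chi$. Assign to each $k$ one of these maps and a point $t_k\in[0,\pi]$ with $\chi(t_k)=\omega_k$. Group the indices by the map and by the sign of $\tau_k$. In the groups with negative sign, change the signs of both $\tau$ and $v$.

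Within a group, take $u_k=u_{b_k}\circ\chi$ and $v_k=v_{b_k}\circ\chi$. Then $f_k(p_l)=\ell_l(b_k)$, so (6) gives the hypotheses of Lemma 3. Summing over the groups proves the bound. ∎

**Theorem 4** Let $F$ be any finite family of monic Hurwitz polynomials of order $n\ge3$ with $\Omega_F\ne\emptyset$. Let $c$ be central and $0<\varepsilon\le1$. There is a set $\mathcal S$ of at most
$$C\,n^{3/2}\varepsilon^{-1/2}\ln(n/\varepsilon)$$
tests such that $K\subset P(\mathcal S)\subset c+(1+\varepsilon)(K-c)$.

**Proof** Put $\delta=\varepsilon/(2n)$ and start from $\mathcal S=\Gamma_1(\delta/4)$, which has at most $Cn\delta^{-1/2}$ elements. While some $b\in P(\mathcal S)$ lies outside $K_\varepsilon$, add to $\mathcal S$ a test that minimizes $\ell(b)$. By Property 3, the added tests and the associated polynomials $\tilde b$ satisfy (6). By Theorem 3, the process stops after at most $Cn\delta^{-1/2}\ln(1/\delta)$ additions. ∎

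**Remark 1** The bound also holds for monic Hurwitz polytopes and multilinear families, by applying it to their vertices. For a monic Hurwitz interval family, the four Kharitonov polynomials determine the intersection [2,3]. Theorem 1 then gives at most $12n^{3/2}\varepsilon^{-1/2}$ tests whenever that intersection is not empty.

## 4 Applications in Robust Design of SPR Transfer Functions

The proof of Theorem 4 gives a procedure for describing the common WSPR numerators to relative precision $\varepsilon$. It presupposes a central point. Our bound concerns the number of constraints and iterations, not the arithmetic cost of each step.

**Step 1.** Choose a central point $c$ of $K$, and form $\mathcal S=\Gamma_1(\varepsilon/(8n))$ from (1).

**Step 2.** If some $b\in P(\mathcal S)$ has $\min_{\ell\in\mathcal T}\ell(b)<-\varepsilon$, add a minimizing test to $\mathcal S$ and repeat. The bound of Theorem 4 holds however these points $b$ are chosen.

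**Step 3.** Accept every monic $b$ with $\ell(b)>\varepsilon/(1+\varepsilon)$ for all $\ell\in\mathcal S$. The accepted set is open and contained in $c+(P(\mathcal S)-c)/(1+\varepsilon)\subset K$, so it lies in $\Omega_F$. It contains the interior of $c+(K-c)/(1+\varepsilon)$.

**Step 4.** For an accepted $b$, use Property 1 to obtain the common SPR numerator $\eta s^n+b$.

Only the members of $F$ that occur in $\mathcal S$ are needed in Step 3. Their number is bounded independently of $m$.

**Example 1** Let $F=\{(s+1)^n\}$ and $c=(s+1)^{n-1}$. In the notation of Theorem 2, the tests are $b\mapsto T_b(\theta)$. For $b\in K$ we have $T_b=|q|^2$, where $q$ has $n$ coefficients whose squares sum to one. Thus $T_b\le n$, and $c$ is central. Formula (1) gives
$$\omega_\nu=\tan\frac{(2\nu-1)\pi}{4k},\qquad\nu=1,\dots,k,\qquad k=\Big\lceil\pi(n-1)\sqrt{n/(2\varepsilon)}\Big\rceil .$$
By Theorems 1 and 2, for $\varepsilon\le\varepsilon_0$ this grid is optimal up to an absolute factor among all systems of linear inequalities in the coefficients.

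For a search by gridding or random sampling, the relevant quantity is the volume of the enclosing set. The box of [1] is
$$\mathcal D=\prod_{l=1}^d[0,\alpha_l],\qquad\alpha_l=\min_ia_l^{(i)}.$$
It has $2d$ facets, and it always loses a factorial factor.

**Proposition 1** For every family $F$ as above,
$$\mathrm{vol}\,\mathcal D\ge\lfloor d/2\rfloor!\,\lceil d/2\rceil!\ \mathrm{vol}\,K .$$

**Proof** Fix $a=s^n+a_1s^{n-1}+\dots+a_n\in F$ and $b\in\Omega_F$, and put $a_0=x_0=\alpha_0=1$. Let $a^+,b^+$ collect the terms of even coefficient index, and $a^-,b^-$ those of odd index. On the imaginary axis,
$$\mathrm{Re}(b\bar a)=b^+\overline{a^-}+b^-\overline{a^+}>0 .$$
By the Hermite–Biehler theorem, the zeros of $a^\pm$ are simple and imaginary, and $a^\mp/a^\pm$ has positive residues there. The displayed inequality shows that $b^\pm/a^\pm$ has positive residues as well. Hence $b^\pm$ is a positive combination of the polynomials $s\,a^\pm/(s^2+\omega^2)$, where $a^\pm(j\omega)=0$.

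For each such polynomial, the coefficients $e_0,e_1,\dots$ of the alternate powers form a log-concave sequence, by Newton's inequalities. The coefficients of $a^\pm$ are $e_k+\omega^2e_{k-1}$, with $e_{-1}=0$. The ratio $e_k/(e_k+\omega^2e_{k-1})$ is therefore nonincreasing in $k$, and so $0\le x_{l+2}/a_{l+2}\le x_l/a_l$.

Choosing the member of $F$ with the smallest $a_{l+2}$ gives $x_{l+2}/\alpha_{l+2}\le x_l/\alpha_l$. Also $x_1\le\alpha_1$. Thus the numbers $x_l/\alpha_l$, $1\le l\le d$, form two nonincreasing chains in $[0,1]$, of lengths $\lfloor d/2\rfloor$ and $\lceil d/2\rceil$. This gives the volume bound. ∎

For example, at order $21$ the solutions occupy less than $10^{-13}$ of the box. The same number of well-chosen frequency tests loses only an exponential factor.

**Theorem 5** For every family $F$ as in Theorem 4, there is a set $\mathcal S$ of at most $2n-2$ tests with
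$$\mathrm{vol}\,P(\mathcal S)\le C^n\,\mathrm{vol}\,K .$$

**Proof** As in Naszódi's quantitative Helly theorem [17], we combine John's decomposition with Carathéodory's theorem. Choose affine coordinates $x\in\mathbb R^d$ in which the largest ellipsoid in $K$ is the unit ball, and let $c$ be its centre. Each test has the form $\ell=1-\langle z_\ell,x\rangle$ with $|z_\ell|\le1$.

*A lower bound for $\mathrm{vol}\,K$.* Extend a sequence satisfying (6), with $\delta=1/4$, for as long as possible. By Theorem 3, we obtain a set $\mathcal S_0$ of at most $Cd$ tests, including $\Gamma_1(1/16)$, with the following property. If $b\in\mathcal B$ is annihilated by some test, then $\ell(b)\le1/4$ for some $\ell\in\mathcal S_0$.

Suppose that $\max_{\mathcal T}|\langle z_\ell,x\rangle|=1$. Apply this property to one half of the polynomial represented by $x$ or by $-x$. It gives $\max_{\mathcal S_0}|\langle z_\ell,x\rangle|\ge1/2$. By homogeneity,
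$$K\supset\{x:\ |\langle z_\ell,x\rangle|\le1/2\ \text{ for all }\ell\in\mathcal S_0\}.$$
Šidák's inequality [19] states that the standard Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. Each slab here has measure at least $1/3$, and the Gaussian density is below one. Hence $\mathrm{vol}\,K\ge3^{-Cd}$.

*Selection of the tests.* Every contact point of the unit ball with $\partial K$ is one of the $z_\ell$. John's theorem [18] provides contact points $z_k$ and weights $\mu_k>0$ with
$$\sum\mu_k=1,\qquad\sum\mu_kz_k=0,\qquad\sum\mu_kz_kz_k^T=I/d .$$
Equivalently, $\sum\mu_k\ell_k^2=1+|x|^2/d$.

Write $b(j\omega)=b_e(\omega^2)+j\omega b_o(\omega^2)$. The square of a test is a linear combination of the coefficients of $b_e^2$, $b_eb_o$ and $b_o^2$. There are $3d$ such coefficients. By Carathéodory's theorem for cones, we may assume that the decomposition has at most $3d$ terms.

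Apply the Cauchy–Binet formula to $\det(I/d)$. It has at most $2^{3d}$ summands, and every determinant of $d$ contact points has modulus at most one. After renumbering, therefore,
$$\mu_1\cdots\mu_d\,|\det(z_1,\dots,z_d)|\ge(8d)^{-d}.$$
The point $z_*=-\sum_{k\le d}\mu_kz_k$ lies in the convex hull of $0$ and the remaining contact points. Carathéodory's theorem, with $0$ as a prescribed vertex, shows that $d$ of these points suffice. Let $\mathcal S$ consist of their tests together with $\ell_1,\dots,\ell_d$.

On $P(\mathcal S)$ we have $\langle z_*,x\rangle\le1$. Thus the $d$ numbers $\mu_k(1-\langle z_k,x\rangle)$, $k\le d$, are nonnegative and have sum at most $2$. Consequently
$$\mathrm{vol}\,P(\mathcal S)\le\frac{2^d}{d!}(8d)^d\le(16e)^d .$$
Comparing the two volumes proves the theorem. ∎

**Remark 2** Theorem 5 has no analogue for general convex bodies. By the same slab estimate, a polytope with $2d$ facets containing a Euclidean ball has at least $(\gamma d)^{d/2}$ times the volume of the ball.

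For a bounded number of denominators and $\varepsilon\le\varepsilon_0$, Theorems 1 and 2 determine the worst-case order $n^{3/2}\varepsilon^{-1/2}$ exactly. For arbitrary families, our bounds differ by the factor $\ln(n/\varepsilon)$, which comes from the sum over scales in Lemma 3. We do not know whether it can be removed when $c$ is the centroid.
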